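\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\AS}{\boldsymbol{A}^S}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\ol}{\overline{\lambda}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Characterizing all endpoints of the eigenvalue intervals
of a symmetric interval matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
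\maketitle

\begin{abstract}
When the entries of a symmetric $n\times n$ matrix range over intervals, so
does each ordered eigenvalue. Hlad\'{\i}k, Daney and Tsigaridas proved that
the boundary points of the union of these eigenvalue intervals are eigenvalues
of vertex matrices of principal submatrices, and asked whether this is true of
all $2n$ endpoints. We characterize all the endpoints, with no assumption on
the data, by replacing signs with vectors. For the upper endpoint of the $j$th
interval, vectors of dimension at most $\max\{1,\min\{j,n-2\}\}$ suffice, and
this bound is sharp. Ordinary signs suffice for all endpoints and all data
with a given pattern exactly when the graph of uncertain entries has no two
disjoint edges. For boundary points we determine which submatrices, and which
one of their eigenvalues, are needed. We deduce a necessary and sufficient
condition for membership in the union, and an algorithm that computes the union
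exactly, for all rational data, in time $3^n$ times a polynomial.

\medskip\noindent
\textbf{Keywords:} symmetric interval matrix, eigenvalue set, multiple
eigenvalue, vertex matrix, exact algorithm.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The entries of a symmetric matrix that comes from measurements are often known
only up to tolerances. Its $j$th largest eigenvalue is then known only to lie
in an interval $[\ul_j,\ol_j]$. This paper concerns the endpoints of these $n$
intervals and their union $\Lambda$, the eigenvalue set.

Exact results on the problem are few. Deif \cite{Dei} found the endpoints when
the eigenvectors keep their sign patterns. Hertz \cite{Her} expressed $\ol_1$
and $\ul_n$ through vertex matrices indexed by sign vectors. Rohn
\cite{Roh93} described the boundary of the real eigenvalue set when symmetry
is not imposed. Tridiagonal matrices are studied in \cite{Hla17}, outer bounds
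in \cite{HDT10}, and computational hardness in \cite{Hla15,Roh94}.

The closest earlier result, and the strongest general one that we know, is
Theorem~1 of Hlad\'{\i}k, Daney and Tsigaridas \cite{HDT}. It states that an
endpoint \emph{lying on the boundary of $\Lambda$} is an eigenvalue of one of
Hertz's vertex matrices, formed for some principal submatrix. The algorithm
based on it is certified to be exact at an endpoint if an outer approximation
separates the interval from its neighbour. Three questions are left open in
\cite[Sections 3 and 4.3.2]{HDT}.
\begin{enumerate}[(Q1)]
\item How can all the endpoints be characterized?
\item Does the description by principal submatrices hold for all of them?
\item Does a gap between the computed inner approximations certify exactness?
\end{enumerate}

Theorem~\ref{thm:main} answers (Q1). It attaches a vector $u_p\in\R^m$, in
place of a sign, to each index of a principal submatrix, and it fixes the
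position of the endpoint in the spectrum of that submatrix. The case $m=1$
strengthens the theorem of \cite{HDT}. For an endpoint $\ol_j$ followed by a
gap, the list of $n3^{n-1}$ candidates shrinks to
$\sum_{k<j}\binom nk2^{n-k-1}$, and no further candidate can be dropped. We
also determine the dimension $m$ that is needed for each pattern of uncertain
entries. In particular, the answer to (Q2) is positive for $n\le3$ and negative
for every $n\ge4$. The answer to (Q3) is negative. Nevertheless, $\Lambda$ can
be computed exactly for all rational data, with the same exponential factor
$3^n$ as in \cite{HDT}. This algorithm does not compute the endpoints that lie
in the interior of~$\Lambda$.

Several ingredients come from elsewhere. Positive semidefinite multipliers at
a multiple eigenvalue are standard in eigenvalue optimization \cite{OW}.
Berkolaiko and Zelenko \cite{BZ} describe the critical points of an ordered
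eigenvalue for generic families over a manifold. Our spanning condition is a
form of their condition~(N), and the local maximum in the proof of
Theorem~\ref{thm:sharp} is of the kind in their Corollary~2.4. The same
condition describes the extreme rays of cones of sparse positive semidefinite
matrices \cite{AHMR,Lau}. Removing degeneracy by a semialgebraic perturbation
is a known technique \cite{DIL}, and scaling the radius until a singular matrix
appears goes back to Poljak and Rohn \cite{PR}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} proves the
main theorem and its sharpness. Section~\ref{sec:alg} treats the eigenvalue
set, Section~\ref{sec:ex} gives explicit counterexamples to (Q2) and (Q3), and
Section~\ref{sec:concl} lists what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Basic definitions and theoretical background}\label{sec:prelim}

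Inequalities and absolute values of vectors and matrices are entrywise. We
also use these symbols:
\begin{center}
\begin{tabular}{lp{0.68\textwidth}}
$[n]$ & the set $\{1,\dots,n\}$\\
$\Sym^n$ & real symmetric matrices, with $\langle X,Y\rangle=\tr XY$\\
$X\succeq0$ & $X$ is positive semidefinite\\
$\lambda_j(A)$ & the $j$th largest eigenvalue of $A$\\
$A[K,J]$, $A[J]$ & the submatrix with rows $K$ and columns $J$;
  $A[J]=A[J,J]$\\
$D_z$ & the diagonal matrix with diagonal $z$
\end{tabular}
\end{center}

Let $A_c,A_\Delta\in\Sym^n$ with $A_\Delta\ge0$. The \emph{symmetric interval
matrix} with midpoint $A_c$ and radius $A_\Delta$ is
\[
\AS:=A_c+\B,\qquad \B:=\{E\in\Sym^n;\ |E|\le A_\Delta\}.
\]
Its entries range over intervals $[\underline a_{pq},\overline a_{pq}]$. Its
\emph{uncertainty graph} has vertex set $[n]$ and an edge $pq$ whenever
$p\ne q$ and $(A_\Delta)_{pq}>0$. The range of $\lambda_j$ on $\AS$ is
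$[\ul_j,\ol_j]$, and $\Lambda$ is the union of these ranges.

If $t\notin\Lambda$, the number of eigenvalues above $t$ is constant on the
connected set $\AS$. With the conventions $\lambda_0=+\infty$ and
$\lambda_{n+1}=-\infty$, this gives
\begin{equation}\label{eq:gaps}
\R\setminus\Lambda=\bigcup_{j=1}^{n+1}\Gamma_j,\qquad
\Gamma_j:=\{t;\ \ol_j<t<\ul_{j-1}\}.
\end{equation}
If the gap $\Gamma_j$ is non-empty, we call its finite ends $\ol_j$ and
$\ul_{j-1}$ an \emph{upper} and a \emph{lower boundary point} of $\Lambda$,
respectively.

For $\emptyset\ne J\subseteq[n]$, $z\in\{\pm1\}^J$ and $s\in[-1,1]$, put
\[
A_{J,z}(s):=A_c[J]+sD_zA_\Delta[J]D_z .
\]
In this notation, the theorem of \cite{HDT} says that if
$\ol_j\in\partial\Lambda$, then $\ol_j$ is an eigenvalue of some $A_{J,z}(1)$,
and if $\ul_j\in\partial\Lambda$, then $\ul_j$ is an eigenvalue of some
$A_{J,z}(-1)$. The following notion will replace the sign vector $z$.

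\begin{definition}
Let $G$ be a graph on $[n]$, let $\emptyset\neq J\subseteq[n]$, and let
$u_p\in\R^m$, $p\in J$, be non-zero vectors. An edge $pq$ of $G$ with
$p,q\in J$ is \emph{orthogonal} if $u_p^Tu_q=0$. The vectors form a \emph{sign
system of dimension $m$} for $G$ if the matrices $u_pu_q^T+u_qu_p^T$, taken
over the orthogonal edges, span the space of traceless matrices in $\Sym^m$.
\end{definition}

For $m=1$ the condition is void. The next lemma belongs to the theory of
\cite{AHMR,Lau}; we prove it in the form that we need.

\begin{lemma}\label{lem:sys}
\begin{enumerate}[(a)]
\item If $(u_p)_{p\in J}$ is a sign system of dimension $m\ge2$ for $G$, then
the vectors span $\R^m$, the graph $G$ has two disjoint edges, and
$m\le|J|-2$.
\item A graph with two disjoint edges has a sign system of dimension~$2$. The
complete graph on $[n]$ has one of each dimension $m$ with $2\le m\le n-2$.
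\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each $w\ne0$ some traceless $S\in\Sym^m$ has $w^TSw\ne0$. Hence there
is an orthogonal edge $pq$ with $w^Tu_p\ne0$ and $w^Tu_q\ne0$. In particular,
the vectors span $\R^m$. Take an orthogonal edge $cd$ and apply this to
$w=u_c$. The resulting edge $pq$ contains neither $d$ nor $c$, and
$u_c^Tu_p\ne0$. If $m>|J|-2$, some $w\ne0$ is orthogonal to all the vectors
other than $u_c$ and $u_p$. The edge belonging to this $w$ would have to be
$cp$, which is not orthogonal.

(b) Put $(1,0)^T,(0,1)^T$ on the ends of one edge and $(1,1)^T,(1,-1)^T$ on
the ends of the other. For the second claim let $r=m+2$, and define
$X\in\Sym^r$ by
\[
(Xv)_p=2\cos(\pi/r)\,v_p-v_{p-1}-v_{p+1},\qquad v_0:=-v_r,\quad v_{r+1}:=-v_1 .
\]
Its eigenvalues are $2\cos(\pi/r)-2\cos((2l+1)\pi/r)$, $0\le l<r$. So
$X=UU^T$ with $U\in\R^{r\times m}$ of rank $m$, and $\ker X$ is spanned by
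$(\cos(p\pi/r))_p$ and $(\sin(p\pi/r))_p$. Let $u_p^T$ be the rows of $U$.
Suppose that $S\in\Sym^m$ satisfies $u_p^TSu_q=0$ on all orthogonal edges.
Each row of $USU^T$ then has at most three non-zero entries, and orthogonality
to $\ker X$ imposes two independent equations on them. So the row is a
multiple of the same row of $X$. By symmetry, consecutive rows have the same
multiplier. Thus $S\in\R I$, which is the spanning condition.
\end{proof}

A subspace $W$ is \emph{non-negative} for $M\in\Sym^n$ if $w^TMw\ge0$ on $W$.

\begin{lemma}\label{lem:ext}
If $M$ has exactly $j$ non-negative eigenvalues, then each non-negative
subspace is contained in one of dimension $j$.
\end{lemma}

\begin{proof}
Enlarge the subspace to a maximal non-negative subspace $W$. Then
$\ker M\subseteq W$ and $\dim W\le j$. If $\dim W<j$, then $\dim MW$ is less
than the number of positive eigenvalues, so there is $w\perp MW$ with
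$w^TMw>0$. Then $W+\R w$ is a larger non-negative subspace, a contradiction.
\end{proof}

Finally, we need two facts on semialgebraic sets \cite[Chapters 6 and 7]{vdD}.
If $Z\subseteq\R^a\times\R^b$ is semialgebraic, then some semialgebraic map,
defined on the projection of $Z$ to $\R^a$, has its graph in $Z$. A
semialgebraic map on an open set is of class $C^1$ on a dense open subset.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main theorem}\label{sec:main}

We state the theorem for upper endpoints. It covers the lower ones through
$\ul_j(\AS)=-\ol_{n-j+1}(-\AS)$.

\begin{theorem}\label{thm:main}
Let $\AS$ have uncertainty graph $G$, let $j\in[n]$, and let $\lambda=\ol_j$.
There are a matrix $A\in\AS$, a set $J\subseteq[n]$ with $n-k$ elements, and a
sign system $(u_p)_{p\in J}$ of dimension $m$ for $G$, such that
\[
k+m\le j
\]
and the following hold.
\begin{enumerate}[(i)]
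\item For $p,q\in J$ we have $a_{pq}=\overline a_{pq}$ if $u_p^Tu_q>0$, and
$a_{pq}=\underline a_{pq}$ if $u_p^Tu_q<0$.
\item $\lambda=\lambda_{j-i}(A)=\lambda_{j-k-i}(A[J])$ for $i=0,\dots,m-1$.
\item $AX=\lambda X$ for some $X\succeq0$ of trace one and rank at most $m$,
where each non-zero entry $x_{pq}$ has $p,q\in J$ and the sign of $u_p^Tu_q$.
\end{enumerate}
Conversely, only finitely many real numbers $\lambda$ admit such data, and
$\ol_j$ is the largest of them.
\end{theorem}

By Lemma~\ref{lem:sys}, $m\le\max\{1,\min\{j,n-2\}\}$.

The function $\lambda_j$ need not be differentiable at a maximizer. We
therefore keep the radius fixed and differentiate the endpoint with respect to
the midpoint. Put
\[
\phi(C):=\max_{E\in\B}\lambda_j(C+E),\qquad C\in\Sym^n .
\]
This function is continuous and semialgebraic, and $\phi(A_c)=\ol_j$. Call $A$
\emph{optimal for $C$} if $A-C\in\B$ and $\lambda_j(A)=\phi(C)$.

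\begin{lemma}\label{lem:grad}
Let $\phi$ be differentiable at $C$. Put $X=\nabla\phi(C)$ and
$\lambda=\phi(C)$, and let $A$ be any matrix optimal for $C$. Then
\begin{enumerate}[(a)]
\item $X\succeq0$, $\tr X=1$ and $AX=\lambda X$;
\item $\lambda_{j+1}(A)<\lambda$;
\item $(A-C)_{pq}=\sgn(x_{pq})(A_\Delta)_{pq}$ whenever $x_{pq}\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
From $\phi(C+\tau I)=\lambda+\tau$ we get $\tr X=1$. For $H\in\Sym^n$ we have
$\phi(C+\tau H)\ge\lambda_j(A+\tau H)$. So $\langle X,H\rangle\ge0$ whenever
$\lambda_j(A+\tau H)\ge\lambda$ for all small $\tau>0$. Taking $H=vv^T$ shows
that $X\succeq0$.

Let $v_1,\dots,v_n$ be orthonormal eigenvectors for
$\lambda_1(A),\dots,\lambda_n(A)$. If $i>j$ or $\lambda_i(A)>\lambda$, we can
take $H=-v_iv_i^T$, and so $Xv_i=0$. The remaining $v_i$ belong to the
eigenvalue $\lambda$, which proves (a). If $\lambda_{j+1}(A)=\lambda$, then any
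unit eigenvector for $\lambda$ can serve as $v_{j+1}$. This would give $X=0$,
so (b) holds.

Let $E_0=A-C$, $E\in\B$ and $H=E_0-E$. For $0\le\tau\le1$ we have
$A-(C+\tau H)=(1-\tau)E_0+\tau E\in\B$, so $\phi(C+\tau H)\ge\lambda$. Hence
$E_0$ maximizes $\langle X,\cdot\rangle$ on $\B$, which is (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a semialgebraic map $E\colon\Sym^n\to\B$ such that $C+E(C)$ is optimal
for $C$. Call $C$ \emph{generic} if it is the centre of an open ball $\Omega$
on which $\phi$ and $E$ are of class $C^1$ and the sign pattern of
$\nabla\phi$ is constant. Generic matrices are dense. Indeed, in any open set
on which both maps are $C^1$, a point where $\nabla\phi$ has the most non-zero
entries is generic.

We first prove the assertion for a generic midpoint $C$. Put
\[
\lambda=\phi(C),\quad A=C+E(C),\quad M=A-\lambda I,\quad
X=\nabla\phi(C)=UU^T,
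\]
where $U\in\R^{n\times m}$ has rank $m$ and rows $u_p^T$. Let
$J=\{p;\ u_p\ne0\}$, $K=[n]\setminus J$ and $k=|K|$. Lemma~\ref{lem:grad}
gives (i) and (iii).

\smallskip\noindent\emph{Step 1: the vectors form a sign system.}
Let $H\in\Sym^n$, and let $M_\tau$ and $X_\tau$ be the matrices $M$ and $X$
that belong to $C+\tau H$. Since $XM=0$ and $M_\tau X_\tau=0$, we have
$X(M_\tau-M)X_\tau=0$. Divide by $\tau$ and let $\tau\to0$. As $U$ has full
column rank, we obtain
\begin{equation}\label{eq:der}
U^THU=\dot\phi\,U^TU-U^T\dot EU,
\end{equation}
where dots denote derivatives in the direction $H$. The entry $E_{pq}$ is
constant on $\Omega$ if $(A_\Delta)_{pq}=0$. By Lemma~\ref{lem:grad}(c), it is
also constant if $u_p^Tu_q\ne0$. Therefore
$U^T\dot EU=\sum_{p,q\in J}\dot E_{pq}u_pu_q^T$ lies in the span $\mathcal T$
of the matrices $u_pu_q^T+u_qu_p^T$ over the orthogonal edges. The left-hand
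side of \eqref{eq:der} ranges over all of $\Sym^m$, so $\mathcal T$ has
codimension at most one. Its members are traceless, so it is the space of all
traceless matrices.

\smallskip\noindent\emph{Step 2: the position of the eigenvalue.}
By Lemma~\ref{lem:grad}(b), $M$ has exactly $j$ non-negative eigenvalues. Let
$d$ be the number of non-negative eigenvalues of $M[J]$. Cauchy interlacing
gives $d\ge j-k$. We claim that $d=j-k$.

Suppose that $d>j-k$. Some $d$-dimensional non-negative subspace for $M$
consists of vectors supported in $J$. By Lemma~\ref{lem:ext}, it lies in a
non-negative subspace $W$ of dimension $j$. The projection of $W$ to the
coordinates in $K$ has dimension at most $j-d<k$. So there is a vector
$v\ne0$, supported in $K$, with $v\perp W$. Take $x\ne0$ in the range of $X$,
and put
\[
H=vx^T+xv^T .
\]
The quadratic form of $H$ vanishes on $W$. By the Courant--Fischer theorem,
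\begin{equation}\label{eq:stay}
\lambda_j(A+\tau H)\ge\lambda\quad\text{for all }\tau .
\end{equation}
The rows of $\nabla\phi$ indexed by $K$ vanish throughout $\Omega$, so
$\langle\nabla\phi,H\rangle=0$ on $\Omega$. Fix a small $\tau\ne0$. Then
$\phi(C'+\tau H)=\phi(C')$ for all $C'$ near $C$, and hence
\[
\phi(C+\tau H)=\lambda,\qquad \nabla\phi(C+\tau H)=X .
\]
By \eqref{eq:stay}, $A+\tau H$ is optimal for $C+\tau H$.
Lemma~\ref{lem:grad}(a) now gives $(M+\tau H)X=0$, so $Hx=0$. But $x$ is
supported in $J$, and therefore $Hx=(x^Tx)v\ne0$. This proves the claim.

The $m$ columns of $U$ are independent null vectors of $M$, and their
restrictions to $J$ are independent null vectors of $M[J]$. So $m\le d=j-k$,
and the last $m$ non-negative eigenvalues of each of these two matrices are
zero. This is (ii).

\smallskip\noindent\emph{Step 3: arbitrary midpoints.}
Take generic $C_\nu\to A_c$. After passing to a subsequence, the matrices
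$X_\nu=\nabla\phi(C_\nu)$ have the same sign pattern and the same rank $m$,
and the limits $X=\lim X_\nu$ and $A=A_c+\lim E(C_\nu)$ exist. The set $J$ is
the same for all $\nu$. Use the sign system obtained from the first matrix of
the subsequence. Conditions (i)--(iii) depend on it only through $J$, $m$ and
the signs of $u_p^Tu_q$. They therefore hold for every $\nu$, and they pass to
the limit.

\smallskip\noindent\emph{Step 4: the converse.}
By (ii), each admissible $\lambda$ is at most $\ol_j$. Fix a sign pattern, and
consider all triples $(\lambda,A,X)$ such that $A\in\AS$, $X\succeq0$ has
trace one and this pattern, $AX=\lambda X$, and
$(A-A_c)_{pq}=\sgn(x_{pq})(A_\Delta)_{pq}$ whenever $x_{pq}\ne0$. They form a
semialgebraic set. If infinitely many $\lambda$ occurred, we could choose $A$
and $X$ as $C^1$ functions of $\lambda$ on an interval. The computation that
led to \eqref{eq:der} would give $U^T(\dot A-I)U=0$, where $X=UU^T$ as before.
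Taking traces gives $\langle\dot A,X\rangle=1$. This is impossible, because
$\dot a_{pq}=0$ whenever $x_{pq}\ne0$. As there are finitely many sign
patterns, the proof is complete.
\end{proof}

\subsection{When ordinary signs suffice}

With $K=[n]\setminus J$, let $\Ls(t,s,J,z)$ denote the following linear system
in $y\in\R^J$:
\[
A_{J,z}(s)y=ty,\quad D_zy\ge0,\quad z^Ty=1,\quad
|A_c[K,J]y|\le|s|\,A_\Delta[K,J]D_zy .
\]
For $s=\pm1$, the last inequality is the test by which \cite{HDT} extends an
eigenvector of a submatrix to the whole matrix.

\begin{corollary}\label{cor:one}
Let $j\in[n]$, and assume one of the following.
\begin{enumerate}[(a)]
\item $\lambda_{j-1}(A)>\lambda_j(A)$ for each $A\in\AS$ that attains $\ol_j$.
This holds if $\Gamma_j\ne\emptyset$, and in particular if $j=1$.
\item The uncertainty graph has no two disjoint edges. This holds if $n\le3$.
\end{enumerate}
Then there are $J\subseteq[n]$ with $k=n-|J|\le j-1$ and $z\in\{\pm1\}^J$ such
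that
\begin{equation}\label{eq:one}
\ol_j=\lambda_{j-k}\big(A_{J,z}(1)\big)
\end{equation}
and $\Ls(\ol_j,1,J,z)$ is solvable. Likewise, assume (b), or assume that
$\lambda_j(A)>\lambda_{j+1}(A)$ for each $A\in\AS$ that attains $\ul_j$. Then
$\ul_j=\lambda_j(A_{J,z}(-1))$ for some $J$ and $z$ such that $|J|\ge j$ and
$\Ls(\ul_j,-1,J,z)$ is solvable.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:main} we have $m=1$, by (ii) in case (a) and by
Lemma~\ref{lem:sys} in case (b). Put $z_p=\sgn u_p$. Then (i) says that
$A[J]=A_{J,z}(1)$, and (ii) gives \eqref{eq:one}. In (iii) we have $X=xx^T$
with $x$ supported in $J$, and a multiple $y$ of its restriction to $J$
satisfies $D_zy\ge0$ and $z^Ty=1$. The equation $Ax=\ol_jx$ splits into
$A[J]y=\ol_jy$ and $A[K,J]y=0$. The latter implies
$|A_c[K,J]y|\le A_\Delta[K,J]|y|$. For lower endpoints, apply this to $-\AS$
and the index $n-j+1$.
\end{proof}

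\begin{remark}
For $j=1$ we recover Hertz's theorem. The corollary also gives the theorem of
\cite{HDT} at all upper and lower boundary points. That theorem formally
includes one degenerate case, in which a lower boundary point $\ul_j$, with
$\Gamma_{j+1}\neq\emptyset$, equals some $\ol_i$ (or symmetrically). Then
$i\le j$, so $\lambda_j$ is constant on $\AS$. An eigenvector $x$ of $A_c$ for
$\ul_j$ satisfies $x^TEx=0$ on $\B$, since otherwise a small multiple of $E$
or $-E$ would decrease $\lambda_j$. Hence $A_\Delta[J]=0$ for the support $J$
of $x$, and $\ul_j$ is an eigenvalue of $A_c[J]=A_{J,z}(\pm1)$.
\end{remark}

\subsection{Sharpness}

Every dimension permitted by Theorem~\ref{thm:main} is needed.

\begin{theorem}\label{thm:sharp}
Let $2\le m\le j\le n$, and let $G$ be a graph on $[n]$ with a sign system of
dimension $m$. Among the symmetric interval matrices whose uncertainty graph
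is contained in $G$ there are
\begin{enumerate}[(a)]
\item one for which the conclusion of Theorem~\ref{thm:main} for $\ol_j$ holds
with no dimension smaller than $m$;
\item one with rational data for which $\ol_j$ is not an eigenvalue of any
principal submatrix of any vertex of the box $\AS$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $U\in\R^{n\times m}$ have the vectors of the sign system as rows, with
zero rows at the other indices. It has rank $m$ by Lemma~\ref{lem:sys}. Choose
a set $F$ of orthogonal edges whose matrices $u_pu_q^T+u_qu_p^T$ form a basis
of the traceless matrices. Choose $A_0\in\Sym^n$ whose kernel is the range of
$U$ and which has $j-m$ positive and $n-j$ negative eigenvalues. Take $A_0$ as
the midpoint. Let the radius be a small rational $\eps>0$ on $F$, and zero
elsewhere.

If $E\ne0$ is supported on $F$, then $U^TEU$ is non-zero and traceless, so it
has a negative eigenvalue. By compactness there is $\gamma>0$ such that each
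such $E$ has a unit vector $x\in\ker A_0$ with $x^TEx\le-\gamma\|E\|$; here
$\|\cdot\|$ is the Euclidean or spectral norm. Let $V$ be spanned by the
eigenvectors of the negative eigenvalues of $A_0$, and choose $\delta>0$ with
$v^TA_0v\le-\delta\|v\|^2$ on $V$. For $v\in V$ and $\alpha\in\R$,
\[
(v+\alpha x)^T(A_0+E)(v+\alpha x)\le
-(\delta-\|E\|)\|v\|^2+2\|E\|\,|\alpha|\,\|v\|-\gamma\|E\|\alpha^2 .
\]
If $\|E\|<\gamma(\delta-\|E\|)$, then $A_0+E$ is negative definite on
$V+\R x$, which has dimension $n-j+1$. So $\lambda_j(A_0+E)<0$. For small
$\eps$ it follows that $\ol_j=0$ and that $A_0$ is the only maximizer.

Suppose that $X\in\Sym^n$ is non-zero, vanishes on $F$ and satisfies
$A_0X=0$. Then $X=USU^T$ with $S$ orthogonal to all traceless matrices, so
\begin{equation}\label{eq:rank}
X\text{ is a multiple of }UU^T\text{ and has rank }m .
\end{equation}
The entries of $A_0$ on $F$ are interior to their intervals. By (i), the
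matrix $X$ in (iii) therefore vanishes on $F$, and (a) follows.

(b) Keep the radius. We claim that $A_0$ has an open neighbourhood $N$ in
which $\nabla\phi$, where it exists, never has rank one. Otherwise take
$C_\nu\to A_0$ with gradients $X_\nu$ of rank one and optimal matrices
$A_\nu$. Uniqueness of the maximizer gives $A_\nu\to A_0$, so
$A_\nu-C_\nu\to0$. By Lemma~\ref{lem:grad}(c), $X_\nu$ vanishes on $F$ for
large $\nu$. By Lemma~\ref{lem:grad}(a), a limit point of the $X_\nu$
contradicts \eqref{eq:rank}.

For a vertex $E$ of $\B$, a set $J$ and an index $i$, put
$\psi(C)=\lambda_i((C+E)[J])$. On the dense open set where the submatrix has
simple eigenvalues, $\psi$ has a gradient of rank one. So the closed set
$\{\phi=\psi\}$ has no interior point in $N$. There are finitely many such
sets, and any rational midpoint in $N$ outside their union proves (b).
\end{proof}

By Lemma~\ref{lem:sys}(b), the bound $\max\{1,\min\{j,n-2\}\}$ on the
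dimension is thus sharp for all $n$ and $j$. Together with
Corollary~\ref{cor:one}, we also obtain the answer to (Q2) for every pattern.

\begin{corollary}\label{cor:class}
Let $G$ be a graph on $[n]$ and let $j\in[n]$. The following are equivalent.
\begin{enumerate}[(a)]
\item For each $\AS$ whose uncertainty graph is contained in $G$, the endpoint
$\ol_j$ is an eigenvalue of some $A_{J,z}(1)$.
\item $j=1$, or $G$ has no two disjoint edges.
\end{enumerate}
\end{corollary}

The list of submatrices in \eqref{eq:one} is also minimal.

\begin{proposition}\label{prop:list}
Let $j\in[n]$, $J\subseteq[n]$, $k=n-|J|\le j-1$ and $z\in\{\pm1\}^J$. There
is a symmetric interval matrix with $\Gamma_j\ne\emptyset$ such that $\ol_j$
is an eigenvalue of $A_{J',z'}(1)$ only for $J'=J$ and $z'=\pm z$.
\end{proposition}

\begin{proof}
Let $K=[n]\setminus J$. Choose a block diagonal $A_0$ such that $A_0[K]=I$ and
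$A_0[J]$ has kernel $\R z$ and $j-1-k$ positive eigenvalues. Then
$\lambda_j(A_0)=0$ is simple. Let all radii equal $\eps$, and consider
midpoints $C$ whose entries differ from those of $A_0$ by less than $\eps$. If
$\eps$ is small, then $\Gamma_j\ne\emptyset$. Moreover, the $j$th eigenvalue
of each matrix in $C+\B$ is simple and less than $1$, and its eigenvector has
the signs $\pm z$ on $J$.

For generic $C$, Lemma~\ref{lem:grad} gives $\nabla\phi(C)=xx^T$, where $x$ is
this eigenvector for an optimal $A$. If $x_p\ne0$ for some $p\in K$, then row
$p$ of $Ax=\phi(C)x$ reads
\[
(1-\phi(C))x_p+\eps\sgn(x_p)\sum_q|x_q|+\sum_q(C-A_0)_{pq}x_q=0 .
\]
This is impossible, since the left-hand side has the sign of $x_p$. So the
support of $x$ is $J$, and $A[J]=C[J]+\eps zz^T$.

Suppose that $\phi(C)=\lambda_i(C[J']+\eps z'z'^T)$ on a non-empty open set of
these midpoints. That set contains a generic $C$ at which the submatrix has
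simple eigenvalues and eigenvectors without zero entries. Comparing gradients
gives $J'=J$. It also shows that the restriction $y$ of $x$ to $J$ is an
eigenvector of both $C[J]+\eps zz^T$ and $C[J]+\eps z'z'^T$ for $\phi(C)$.
Hence $(z'^Ty)z'=(z^Ty)z\ne0$, and $z'=\pm z$. For every other pair
$(J',z')$, equality thus holds only on a closed nowhere dense set. Choose the
midpoint outside these finitely many sets.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An exact algorithm for the eigenvalue set}\label{sec:alg}

Although vectors are needed for the individual endpoints, ordinary signs
describe the whole of $\Lambda$, whether or not the intervals overlap.

\subsection{A membership criterion}

For $t\in\R$ put
\[
S(t):=\{s\in[-1,1];\ \Ls(t,s,J,z)\text{ is solvable for some }J,z\}.
\]

\begin{theorem}\label{thm:set}
For every $\AS$ and every $t\in\R$, the following are equivalent.
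\begin{enumerate}[(a)]
\item $t\in\Lambda$.
\item $S(t)\ne\emptyset$.
\item $t$ is an eigenvalue of $A_c+D_wA_\Delta D_w$ or of
$A_c-D_wA_\Delta D_w$ for some $w\in[-1,1]^n$.
\end{enumerate}
If $S(t)=\{1\}$, then $t$ is an upper boundary point, and if $S(t)=\{-1\}$,
then $t$ is a lower boundary point. Both converses hold when $A_\Delta$ has a
positive diagonal.
\end{theorem}

\begin{proof}
Let $y$ solve $\Ls(t,s,J,z)$. Put $w_p=z_p$ for $p\in J$. For $p\notin J$, the
last inequality of the system allows us to choose $w_p\in[-1,1]$ with
\[
A_c[\{p\},J]y+sw_pA_\Delta[\{p\},J]D_zy=0 .
\]
Then $y$, extended by zeros, is an eigenvector for $t$ of the \emph{witness}
\begin{equation}\label{eq:wit}
A=A_c+sD_wA_\Delta D_w\in\AS .
\end{equation}
Replacing $w$ by $\sqrt{|s|}\,w$ shows that (b) implies (c). Clearly (c)
implies (a).

Assume (a), and let $r\in[0,1]$ be the least number such that $t$ is an
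eigenvalue of a matrix in $A_c+r\B$. If $r=0$, then $0\in S(t)$, with
$J=[n]$. Otherwise $\lambda_j(A_c)<t<\lambda_{j-1}(A_c)$ for some
$j\in[n+1]$. Write $\ol_j(s)$ and $\ul_{j-1}(s)$ for the endpoints that belong
to $A_c+s\B$. They are continuous in $s$, and by \eqref{eq:gaps},
\[
\ol_j(s)<t<\ul_{j-1}(s)\quad\text{for }0\le s<r .
\]
At $s=r$, at least one of the inequalities becomes an equality. Suppose that
$\ol_j(r)=t$. For each $s\in(0,r)$, Corollary~\ref{cor:one} gives a solvable
system $\Ls(\ol_j(s),s,J,z)$. Along some sequence $s\to r$, the pair $(J,z)$
is constant and the solutions converge, since $\sum_p|y_p|=1$. Hence
$r\in S(t)$. In the same way, $\ul_{j-1}(r)=t$ implies $-r\in S(t)$. This
proves (b).

If $S(t)=\{1\}$, the same argument gives $r=1$ and $t=\ol_j<\ul_{j-1}$.
Conversely, let $A_\Delta$ have a positive diagonal, and let $s\in S(t)$ with
$s<1$. All diagonal entries of the witness \eqref{eq:wit} are below their
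upper bounds. So $A+\tau I\in\AS$ for all small $\tau>0$, and $t$ is not an
upper boundary point. Lower boundary points are treated symmetrically.
\end{proof}

\subsection{Locating the gaps}

Let the data be rational. Let $T$ be the set of eigenvalues of all matrices
$A_{J,z}(s)$ with $s\in\{-1,0,1\}$, and call the components of $\R\setminus T$
\emph{cells}. By Corollary~\ref{cor:one}, $\partial\Lambda\subseteq T$. Each
cell is therefore contained either in $\Lambda$ or in a gap.

For $t\notin T$, the polynomial $s\mapsto\det(A_{J,z}(s)-tI)$ does not vanish
at $s=0$, so it has at most $n$ roots. This makes the following test finite.

\begin{alg}[Position of a rational $t\notin T$ relative to $\Gamma_j$]
\label{alg:test}\mbox{}
\begin{enumerate}
\item For all $(J,z)$ and all roots $s\in[-1,1]$ of $\det(A_{J,z}(s)-tI)$,
solve $\Ls(t,s,J,z)$.
\item If some system is solvable, form its witness $A$. Return \textsc{below}
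if $t\le\lambda_j(A)$, and \textsc{above} otherwise.
\item If none is solvable, return \textsc{below} if $t<\lambda_j(A_c)$,
\textsc{above} if $t>\lambda_{j-1}(A_c)$, and \textsc{inside} otherwise.
\end{enumerate}
\end{alg}

We use two standard complexity results. First, the real roots of integer
polynomials can be isolated and compared in polynomial time, and distinct
roots differ by at least $2^{-P}$, where $P$ is an explicit polynomial in the
degrees and the bit sizes \cite[Chapter~10]{BPR}. Second, linear programming
and Gaussian elimination over a real algebraic number field take time
polynomial in the input size and the degree of the field \cite{Bel}.

\begin{theorem}\label{thm:alg}
Let $\AS$ have rational data of total bit size $L$. The components of
$\Lambda$ can be computed exactly, with their endpoints as real algebraic
numbers, in $3^nL^{O(1)}$ bit operations. Moreover, deciding whether a given
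rational number belongs to $\Lambda$ is in NP.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:set} and \eqref{eq:gaps}, Algorithm~\ref{alg:test} returns
\textsc{inside} exactly when $t\in\Gamma_j$. The answer \textsc{below} implies
$t\le\ol_j$. The answer \textsc{above} implies $t\ge\ul_{j-1}$; in step~2 this
holds because an eigenvalue of $A$ that exceeds $\lambda_j(A)$ is at least
$\lambda_{j-1}(A)$.

There are $3^n-1$ pairs $(J,z)$. Each system in step~1 has coefficients in a
field $\Q(s)$ of degree at most $n$, and step~2 needs only the inertia of
$A-tI$ over that field. So one call costs $3^nL^{O(1)}$ if $t$ has polynomial
size.

The at most $3n3^n$ points of $T$ are roots of integer polynomials of degree
at most $n$ and of polynomial size. In time $3^nL^{O(1)}$ we can sort them and
choose a rational sample of polynomial size in each cell. Fix $j\in[n+1]$. If
$\Gamma_j\ne\emptyset$, the answers at the sorted samples form a block of
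\textsc{below}, a non-empty block of \textsc{inside}, and a block of
\textsc{above}. Binary search then finds the first and the last cell in
$\Gamma_j$, and their outer ends are $\ol_j$ and $\ul_{j-1}$. If the search
never receives \textsc{inside}, then $\Gamma_j=\emptyset$. Thus $O(n^2)$ calls
determine all the gaps, and \eqref{eq:gaps} gives $\Lambda$.

For the last claim, let $t$ be rational. The separation bound gives, in
polynomial time and without computing $T$, a rational $\delta>0$ with
$(t,t+\delta]\cap T=\emptyset$. If $t+\delta\in\Lambda$, then $t\in\Lambda$,
because $\Lambda$ is closed. If $t\in\Lambda$ and $t+\delta\notin\Lambda$,
then $t$ is an upper boundary point, and $1\in S(t)$ by
Corollary~\ref{cor:one}. Hence
\[
t\in\Lambda\iff 1\in S(t)\ \text{ or }\ S(t+\delta)\ne\emptyset .
\]
In either case the pair $(J,z)$ is a certificate that can be checked in
polynomial time.
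\end{proof}

Deciding whether $\AS$ contains a singular matrix is known to be NP-hard
\cite{Roh94}; see also the survey \cite{HHC}. By Theorem~\ref{thm:alg}, it is
NP-complete.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:ex}

\begin{example}\label{ex:one}
The following counterexample to (Q2) has the smallest possible order. Let
$\AS$ consist of the matrices
\[
A(a,b)=\begin{pmatrix}0&a&1&1\\a&0&1&-1\\1&1&0&b\\1&-1&b&0\end{pmatrix},
\qquad a,b\in[-\tfrac12,1].
\]
The characteristic polynomial is $\chi(t)=t^4-(a^2+b^2+4)t^2+a^2b^2+4$. Its
value $\chi(\sqrt2)=a^2b^2-2a^2-2b^2$ is negative unless $a=b=0$. So
$\lambda_2<\sqrt2<\lambda_1$ for every member except $A(0,0)$, which has the
double eigenvalues $\pm\sqrt2$. Therefore
\[
\ol_2=\ul_1=\sqrt2 .
\]
Now let $a,b\in\{-\frac12,1\}$. The principal submatrices of order at most two
have eigenvalues of modulus at most one. Those of order three have the
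characteristic polynomials $t^3-(c^2+2)t\pm2c$ with $c\in\{a,b\}$, which do
not vanish at $\pm\sqrt2$. Neither does $\chi$. Hence no matrix
$A_{J,z}(\pm1)$ has the eigenvalue $\sqrt2$ or $-\sqrt2$.

Theorem~\ref{thm:main} describes $\ol_2$ with $k=0$, $m=2$, $A=A(0,0)$ and
\[
u_1=(1,0)^T,\quad u_2=(0,1)^T,\quad u_3=\tfrac1{\sqrt2}(1,1)^T,\quad
u_4=\tfrac1{\sqrt2}(1,-1)^T .
\]
The orthogonal edges are the two uncertain entries.
\end{example}

\begin{example}
The same matrix answers (Q3). Let $[\underline\mu_j,\overline\mu_j]$ be the
inner approximations produced by submatrix vertex enumeration
\cite[Algorithm~3]{HDT}. Each bound that it records is an eigenvalue of one of
the following matrices:
\begin{itemize}
\item a matrix $A(a,b)$ with $a,b\in\{-\frac12,\frac14,1\}$, met in the
initial local search;
\item some $A_{J,z}(\pm1)$;
\item a member of $\AS$ that shares an eigenvalue with some $A_{J,z}(\pm1)$.
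\end{itemize}
By Example~\ref{ex:one}, none of these has the eigenvalue $\sqrt2$. Thus
$\overline\mu_2<\sqrt2<\underline\mu_1$. The inner approximations are
separated, although neither bound is exact and the true intervals meet.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and future directions}\label{sec:concl}

Every endpoint of an eigenvalue interval is described by a principal submatrix
and a sign system, and it occupies a prescribed position in the spectrum of
that submatrix. The dimension needed in the worst case is determined by $j$
and the uncertainty graph. Dimension one is enough for the boundary of the
eigenvalue set, and this leads to an exact algorithm for that set.

When $m\ge2$, the entries on the orthogonal edges are determined only
implicitly, by the polynomial conditions of Theorem~\ref{thm:main}. We do not
know whether all $2n$ endpoints can be computed exactly in time
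$2^{O(n)}L^{O(1)}$. Nor do we know whether the base $3$ in
Theorem~\ref{thm:alg} can be lowered. Proposition~\ref{prop:list} excludes
only a fixed shorter list of the same candidates.

\end{document}
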